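\documentclass[11pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{exmpl}{Example}

\newcommand{\Gras}{\mathbb{G}r(M,\mathbb{C}^{T})}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Ex}{\operatorname{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Wal}{\mathcal{W}}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\Code}{\mathcal{C}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}

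\title{Minimal negative moments of the chordal product determinant of Grassmannian codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The chordal product of two $M$--dimensional subspaces of $\CC^T$, $T\geq 2M$, is the product of the squared sines of their principal angles. For independent uniform subspaces, its moment $I_s$ of order $-s$ is known, and is finite exactly when $s<T-2M+1$. We study the least value of the corresponding energy over all codes with $K$ elements, for fixed $T,M,s$ and $K\to\infty$. Let $\gamma=1+(s+M-1)/(T-M)$. For $0<s<T-2M+1$, the minimal energy is asymptotic to $I_sK^2$ if and only if $s$ is an integer or $s>M-1$, and then it lies below $I_sK^2$ by a quantity of exact order $K^\gamma$. For $s=T-2M+1$ it is an explicit multiple of $K^2\log K$, up to $O(K^2)$. For larger $s$ it has exact order $K^\gamma$. The upper bounds come from a random code whose pair correlation is given by the zeta function of a division algebra.
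\end{abstract}

\section{Introduction and statement of the main results}

Fix positive integers $T$ and $M$ with $T\geq 2M$, and let $\mu$ be the unitarily invariant probability measure on the Grassmannian $\Gras$. Throughout the paper,
\[
n=T-M,\qquad \alpha=T-2M+1=n-M+1 .
\]
We write $[\A]$ for the column span of a $T\times M$ matrix with $\A^H\A=\I_M$. The eigenvalues $x_1\leq\dots\leq x_M$ of $\W=\I_M-\A^H\B\B^H\A$ are the squared sines of the principal angles between $[\A]$ and $[\B]$, and the {\em chordal product determinant} is
\[
\Delta(\A,\B)=\det\W=x_1\cdots x_M .
\]
\'Alvarez-Vizoso, Beltr\'an, Cuevas, Santamar\'ia, Tu\v{c}ek and Peters \cite[Theorem 1]{source} proved that, for independent subspaces with law $\mu$, $\Delta$ is distributed as a product of independent beta variables, with moments
\begin{equation}\label{eq:Is}
I_s:=\Ex[\Delta^{-s}]=\prod_{m=1}^M\frac{\Gamma(T-m+1)\,\Gamma(T-s-m-M+1)}{\Gamma(T-m-M+1)\,\Gamma(T-s-m+1)},\qquad s<\alpha .
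\end{equation}
Here we replace independent uniform subspaces by arbitrary ones, and ask how small the negative moments can be made. For $s>0$, the {\em minimal chordal product energy} is
\[
\En_s(K)=\min_{[\A_1],\dots,[\A_K]\in\Gras}\ \sum_{i\neq j}\Delta(\A_i,\A_j)^{-s}.
\]
Thus $\En_s(K)/(K(K-1))$ is the least possible moment of order $-s$ of the chordal product of two distinct words drawn from a code of size $K$. Formula \eqref{eq:Is} gives $\En_s(K)\leq I_sK(K-1)$ for $s<\alpha$, see \cite[Corollary 1]{source}. It does not tell how far this is from optimal, and it gives no bound for $s\geq\alpha$.

\subsection{The role of the negative moments in information theory}

In non--coherent communication over a Rayleigh block fading channel with $M$ transmit antennas, $N$ receive antennas and coherence time $T$, messages are encoded as points of $\Gras$, see \cite{HM}. When the signal--to--noise ratio $\rho$ is large, the probability of confusing two given words behaves like a constant times $\rho^{-NM}\Delta^{-N}$, see \cite{BV}. The leading coefficient of the union bound, for the best code with $K$ words, is therefore a fixed multiple of $\En_N(K)/K$. Independent uniform codewords make its expectation finite only if $N\leq T-2M$, which for $T=2M$ excludes every $N$. The results below cover every $N\geq1$.

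\subsection{Main results of the paper}

The letters $c,C$ denote positive constants that depend only on $T$, $M$ and the exponents involved, and may change from line to line. The same dependence applies to $O(\cdot)$ and to $\asymp$, which means that the ratio of the two sides lies between two such constants. Let
\[
\Wal=\{1,2,\dots,M-1\}\cup(M-1,\infty)
\]
be the Wallach set of the Hermitian $M\times M$ matrices, without the point $0$. It contains all the positive integers. Let also
\begin{equation}\label{eq:R}
R=\lim_{s\uparrow\alpha}(\alpha-s)I_s=\prod_{m=1}^M\frac{(T-m)!}{(T-M-m)!\,(2M-m-1)!}\ \prod_{m=1}^{M-1}(m-1)! .
\end{equation}

\begin{thm}\label{th:main}
Fix $T\geq2M$ and $s>0$, and put
\[
\gamma=1+\frac{s+M-1}{T-M}=2+\frac{s-\alpha}{n}.
\]
The following hold as $K\to\infty$.
\begin{enumerate}
\item[(a)] If $s<\alpha$ and $s\in\Wal$, then
\[
I_sK^2-CK^\gamma\leq\En_s(K)\leq I_sK^2-cK^\gamma .
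\]
\item[(b)] If $s=\alpha$, then
\[
\En_s(K)=\frac{R}{T-M}\,K^2\log K+O(K^2).
\]
\item[(c)] If $s>\alpha$, then $\En_s(K)\asymp K^\gamma$.
\item[(d)] If $s<\alpha$ and $s\notin\Wal$, then $\En_s(K)/K^2$ converges to a limit in $[1,I_s)$.
\end{enumerate}
\end{thm}

We do not determine the best constants in (a) and (c), nor the limit in (d). Case (d) never occurs for an integer exponent.

The exponent $\gamma$ is not the one suggested by nearest neighbours. Well spread points of $\Gras$ are at distance about $K^{-1/(2Mn)}$ from their neighbours, and $\Delta$ vanishes to order $2M$ on the diagonal, which points to $K^{1+s/n}$. The true order is larger by the factor $K^{(M-1)/n}$. The proof shows that the relevant pairs are those with one very small principal angle, and these may be far apart in the Grassmannian.

\begin{exmpl}
For $T=10$ and $M=2$ we have $\alpha=7$ and $R=2016$, so that
\begin{align*}
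\frac{4032\,K^2}{(9-N)(8-N)^2(7-N)}-\En_N(K)&\asymp K^{(N+9)/8}&&(1\leq N\leq6),\\
\En_7(K)&=252\,K^2\log K+O(K^2),\\
\En_N(K)&\asymp K^{(N+9)/8}&&(N\geq8).
\end{align*}
For $T=4$ and $M=2$, we get $\En_1(K)=3K^2\log K+O(K^2)$, and $\En_N(K)\asymp K^{(N+3)/2}$ for $N\geq2$.
\end{exmpl}

We can also say exactly when \eqref{eq:Is} extends, as an inequality, to all distributions of the subspaces.

\begin{cor}\label{cor:measures}
Let $T\geq2M$, and let $[\A],[\B]$ be independent with a common law $\sigma$ on $\Gras$. If $s\geq\alpha$, then $\Ex[\Delta^{-s}]=\infty$ for every $\sigma$. If $0<s<\alpha$, the inequality $\Ex[\Delta^{-s}]\geq I_s$ holds for every $\sigma$ if and only if $s\in\Wal$.
\end{cor}

The upper bounds in (a), (b) and (c) all come from one random code, whose words are uniformly distributed but not independent. Almost every subspace is the span of $\binom{\I_M}{\X}$ for a unique $\X\in\CC^{n\times M}$. If $\X,\Y$ correspond in this way to $[\A],[\B]$, we put
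\[
D(\A,\B)=\det\big((\X-\Y)^H(\X-\Y)\big).
\]
Fix, once and for all, a random variable $\tau$ with a density $b\in C^\infty(\mathbb R)$ supported in $[1,2]$. Let $\zeta_F$ be the Dedekind zeta function of $F=\mathbb Q(i)$.

\begin{thm}\label{th:process}
Let $T\geq2M$. There are a constant $c_*>0$ and a bounded continuous function $g:(0,\infty)\to[0,\infty)$ with the following properties.
\begin{enumerate}
\item[(i)] For every $\lambda>0$ there is a random finite set $\Code_\lambda\subset\Gras$ such that, with $L=c_*\lambda^{1/n}$ and for all measurable $f_1,f_2\geq0$,
\[
\Ex\sum_{[\A]\in\Code_\lambda}f_1(\A)=\lambda\int f_1\,d\mu,\qquad
\Ex\sum_{\substack{[\A],[\B]\in\Code_\lambda\\ [\A]\neq[\B]}}f_2(\A,\B)=\lambda^2\iint f_2\,g(LD)\,d\mu\,d\mu .
\]
\item[(ii)] For every $u>0$ we have $g(t)=O(t^u)$ and $g(t)-1=O(t^{-u})$ on $(0,\infty)$.
\item[(iii)] For $\re z<0$ and some $c>0$, the integral $\int_0^\infty(g(t)-1)\,t^{-z-1}dt$ equals
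\begin{equation}\label{eq:Phi}
\Phi(z)=c\,\Ex[\tau^z]\prod_{j=1}^{\alpha-1}\Gamma(z+j)\prod_{j=1}^{n}\zeta_F(z+j)\prod_{j=1}^{n-1}\big(1-5^{-z-j}\big)^2 ,
\end{equation}
whose singularities in that half--plane are removable. Moreover, $\Phi(z)<0$ for $-\alpha<z<0$.
\end{enumerate}
\end{thm}

The sign in (iii) is what produces the term $-cK^\gamma$ in Theorem \ref{th:main}(a).

\subsection{Historical discussion}

For $M=1$, $\En_s$ is a Riesz energy on complex projective space and Theorem \ref{th:main} is known: see \cite{BE,ADGMS} for (a) and \cite{BHS} for the singular cases. Riesz energies, which use powers of the chordal {\em distance}, were studied on the real Grassmannian of planes in $\mathbb R^4$ by Etayo and L\'opez-G\'omez \cite{EL}. Recently Beltr\'an, Giannitsi, Hardin and Matzke \cite{BGHM} found the order of the second term of the Riesz energy on all compact homogeneous submanifolds, Grassmannians included. Those kernels are singular only on the diagonal, so the results do not apply to $\Delta^{-s}$ when $M\geq2$. For the minimal chordal product energy with $M\geq2$ we know of no earlier matching bounds.

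On the coding side, the closest work is that of Vehkalahti, Lu and Luzzi \cite{VLL} and Luzzi and Vehkalahti \cite{LV}. They estimate sums of inverse powers of determinants over orders of division algebras, by combining the unit group with Hey's zeta function in its region of convergence. Transplanted to a chart, their estimates give the upper bound in (c) for $T=2M$ and integer $s\geq2$. We use the same two ingredients. The differences are that we average over lattices, as in Siegel's mean value theorem \cite{Siegel}, to obtain an exact formula, and that we use the sign of the zeta function inside its critical strip. Passing from square to rectangular codewords by deleting part of the matrix is an idea of Elia et al.\ \cite{Elia}; we use it in the cut--and--project form familiar from Meyer's model sets.

Our lower bounds follow the classical method of positive definite minorants, see \cite{BHS}. The minorants are built from Gindikin's Riesz measures \cite{FK}, which allow a different scale in each direction. The spherical transform of powers of $\Delta$ was computed by Zhang \cite{Zhang}, and the sign change behind (d) can be seen in the analytic continuation of his formulas. We include a short direct argument for it.

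\section{Proof of Theorem \ref{th:process}}

\subsection{A random lattice of square matrices}

We use the following classical facts. There is a central division algebra of degree $n$ over $F$ with local invariants $1/n$ and $-1/n$ at the primes $2+i$ and $2-i$, both of norm $5$, and split elsewhere \cite[\S32]{Reiner}. It embeds in $\CC^{n\times n}$, with the reduced norm becoming the determinant. A maximal order $\Ord$ is then a lattice in $\CC^{n\times n}$; call its covolume $v$. For nonzero $\Z\in\Ord$, $|\det\Z|^2$ is a positive integer and $[\Ord:\Z\Ord]=|\det\Z|^{2n}$. Furthermore:
\begin{itemize}
\item Every right ideal of $\Ord$ is principal, by Eichler's theorem, because $F$ is totally complex of class number one \cite[\S\S34--35]{Reiner}.
\item The units of determinant one are cocompact in $SL_n(\CC)$ \cite[Theorem 1]{Kleinert}. Hence $\Ord^\times$ is discrete and cocompact in the unimodular group $\mathcal G=\{\bG\in\CC^{n\times n}:|\det\bG|=1\}$.
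\item If $a_k$ is the number of right ideals of index $k^n$, Hey's formula (\cite[p.~175]{BR}, also \cite[Eq.~(4)]{LV}) reads
\begin{equation}\label{eq:Hey}
\sum_{k\geq1}a_kk^{-n-z}=\prod_{j=1}^n\zeta_F(z+j)\prod_{j=1}^{n-1}\big(1-5^{-z-j}\big)^2,\qquad\re z>0 .
\end{equation}
\end{itemize}
Choose $\Ord^\times\bG$ with the invariant probability on $\Ord^\times\backslash\mathcal G$, independently of $\tau$, and set
\[
\Lambda=\tau^{-1/(2n)}\Ord\bG .
\]
This lattice has covolume $v\tau^{-n}$.

\begin{lem}\label{lem:mean}
For every measurable $\varphi\geq0$ on $\CC^{n\times n}$,
\begin{equation}\label{eq:mean}
\Ex\Big[v\tau^{-n}\sum_{\Z\in\Lambda\setminus\{0\}}\varphi(\Z)\Big]=\int\varphi(\Z)\,g_0(|\det\Z|^2)\,d\Z ,
\end{equation}
where $g_0\geq0$ is bounded and continuous, $g_0(t)\to1$ as $t\to\infty$, and for some $c_1>0$
\begin{equation}\label{eq:mellin0}
\int_0^\infty g_0(t)\,t^{-z-1}dt=c_1\Ex[\tau^z]\sum_{k\geq1}a_kk^{-n-z},\qquad\re z>0 .
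\end{equation}
\end{lem}

\begin{proof}
Normalize Haar measure on $\mathcal G$ so that the quotient has mass one, and put $\omega(t)=\int_{\mathcal G}\varphi(t^{1/(2n)}\bG)\,d\bG$. The group $\Ord^\times$ acts freely on $\Ord\setminus\{0\}$ from the right, and there are $a_k$ orbits with $|\det|^2=k$. Unfolding each orbit, the left side of \eqref{eq:mean} becomes
\[
v\sum_ka_k\int b(\tau)\,\tau^{-n}\omega(k/\tau)\,d\tau
=v\int_0^\infty\Big(\sum_ka_kk^{-n}\,\frac kt\,b\Big(\frac kt\Big)\Big)t^{n}\omega(t)\,\frac{dt}t .
\]
Both $|\det\Z|^{-2n}d\Z$ and $d\bG\,dt/t$, where $\Z=t^{1/(2n)}\bG$, are Haar measures on $GL_n(\CC)$. So \eqref{eq:mean} holds with
\[
g_0(t)=c_1\sum_ka_kk^{-n}\,(k/t)\,b(k/t).
\]
The sum is locally finite, so $g_0$ is continuous, and it vanishes for $t\leq1/2$. Termwise integration gives \eqref{eq:mellin0}.

The function $\Ex[\tau^z]$ is entire and decays faster than any power of $|z|$ in vertical strips, where $\zeta_F$ grows at most polynomially. By \eqref{eq:Hey}, the only pole of the right side of \eqref{eq:mellin0} in $\re z>-1$ is a simple one at $0$. Mellin inversion and a shift of the contour to $\re z=-1/2$ give $g_0(t)=\ell+O(t^{-1/2})$ for a constant $\ell$. In particular $g_0$ is bounded.

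To find $\ell$, take $\varphi\geq0$ continuous, compactly supported and of integral one, and apply \eqref{eq:mean} to $r^{-2n^2}\varphi(\Z/r)$ with $r\to\infty$. The right side tends to $\ell$. The left side is an average of Riemann sums, which tend to $1$ uniformly because $\Lambda$ ranges over a compact family of lattices. Hence $\ell=1$.
\end{proof}

\subsection{From the lattice to the Grassmannian}

Write square matrices as $(\X,\X')$, where $\X$ consists of the first $M$ columns; the block $\X'$ is absent if $n=M$. Translate $\Lambda$ by a uniform element of $\CC^{n\times n}/\Lambda$. Keep each point $(\X,\X')$ of the translate, independently, with probability $\tau^{-n}e^{-2\|\X'\|^2}$, where $\|\cdot\|$ is the Frobenius norm. Let $\Pi\subset\CC^{n\times M}$ be the set of first blocks of the points that are kept. Distinct points have distinct first blocks, since the nonzero elements of $\Lambda$ are invertible.

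With $\kappa=\int e^{-2\|\X'\|^2}d\X'$, the process $\Pi$ has constant intensity $\varrho=\kappa/v$. Completing the square,
\[
\int e^{-2\|\X'\|^2-2\|\X'+\Z'\|^2}d\X'=\kappa^2p(\Z'),
\]
where $p$ is the standard complex Gaussian density on $\CC^{n\times(n-M)}$. Given $f\geq0$, put $\tilde f(\Z)=\int f(\X,\X+\Z)\,d\X$. Averaging over the thinning and the translation, and then using Lemma \ref{lem:mean},
\begin{align*}
\Ex\sum_{\X\neq\Y\in\Pi}f(\X,\Y)&=\varrho^2\,\Ex\Big[v\tau^{-n}\sum_{(\Z,\Z')\in\Lambda\setminus\{0\}}\tilde f(\Z)\,p(\Z')\Big]\\
&=\varrho^2\iint\tilde f(\Z)\,p(\Z')\,g_0\big(|\det(\Z,\Z')|^2\big)\,d\Z'\,d\Z .
\end{align*}
For $\Z$ of full rank, project the columns of $\Z'$ onto the orthogonal complement of the span of $\Z$. This shows that $|\det(\Z,\Z')|^2$ is distributed as $\xi\det(\Z^H\Z)$, where $\xi$ is the squared modulus of the determinant of a standard complex Gaussian matrix of order $n-M=\alpha-1$ (and $\xi=1$ if $n=M$). By Gram--Schmidt, $\xi$ is a product of independent gamma variables of shapes $1,\dots,\alpha-1$, so $\Ex[\xi^z]=\prod_{j=1}^{\alpha-1}\Gamma(z+j)/\Gamma(j)$. Define
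\[
g(t)=\Ex[g_0(t\xi)].
\]
This function is bounded and continuous, it tends to $1$ at infinity, and
\[
\Ex\sum_{\X\neq\Y\in\Pi}f(\X,\Y)=\varrho^2\iint f(\X,\Y)\,g\big(\det((\X-\Y)^H(\X-\Y))\big)\,d\X\,d\Y .
\]
Now multiply $\Pi$ by $L^{-1/(2M)}$. The intensity becomes $\varrho L^n$ and the argument of $g$ is multiplied by $L$. Keep each point $\X$ independently with probability $\det(\I_M+\X^H\X)^{-T}$, and let $\Code_\lambda$ consist of the spans of the matrices $\binom{\I_M}{\X}$ that remain. In this chart $\det(\I_M+\X^H\X)^{-T}d\X=v_0\,d\mu$, where $v_0$ is the volume of $\Gras$, see \cite[Proposition 1]{source}. This proves (i), with $c_*=(\varrho v_0)^{-1/n}$.

\subsection{The Mellin transform and its sign}

For $\re z>0$, Fubini's theorem, \eqref{eq:Hey} and \eqref{eq:mellin0} give $\int_0^\infty g(t)t^{-z-1}dt=\Phi(z)$. The function
\[
\Xi(z)=z(z-1)\Gamma(z)\zeta_F(z)
\]
is entire, and $\pi^{-z}\Xi(z)$ is invariant under $z\mapsto1-z$. It is positive on the real line. Indeed, this is clear on $[1,\infty)$, and hence on $(-\infty,0]$. On $(0,1)$, $\zeta_F(z)$ is the product of $\zeta(z)<0$ and of the alternating series $1-3^{-z}+5^{-z}-\cdots>0$.

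Since $\prod_{j=1}^n(z+j)(z+j-1)=z(z+n)\prod_{j=1}^{n-1}(z+j)^2$, we can rewrite \eqref{eq:Phi} as
\[
z\,\Phi(z)=\frac{c\,\Ex[\tau^z]}{\Gamma(z+n+1)}\ \prod_{j=\alpha}^{n-1}\frac1{\Gamma(z+j)}\ \prod_{j=1}^n\Xi(z+j)\ \prod_{j=1}^{n-1}\Big(\frac{1-5^{-z-j}}{z+j}\Big)^2 .
\]
Every factor on the right is entire, and is positive for real $z>-\alpha$. So $\Phi$ has a single pole, a simple one at $0$, and $\Phi<0$ on $(-\alpha,0)$.

By \eqref{eq:Phi}, $\Phi$ decays faster than any power of $|z|$ in vertical strips. Mellin inversion on the line $\re z=u>0$ gives $g(t)=O(t^u)$. Moving the line across the pole,
\[
g(t)=\operatorname{Res}_{z=0}\Phi+\frac1{2\pi i}\int_{\re z=-u}\Phi(z)\,t^z\,dz .
\]
The integral is $O(t^{-u})$, and the residue is $1$ because $g(t)\to1$. This proves (ii). Inverting the last formula gives (iii). \qed

\section{Probability density function of the chordal product near zero}

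From now on, expectations of functions of a pair of subspaces refer to $\mu\times\mu$ unless we say otherwise. For fixed $\A$ and uniform $[\B]$, the matrix $\W$ has density proportional to $(\det\W)^{\alpha-1}$ on the Hermitian matrices with $0<\W<\I_M$, see \cite[Chapter 3]{Forrester}. Its ordered eigenvalues therefore have density
\begin{equation}\label{eq:jacobi}
c_0\,(x_1\cdots x_M)^{\alpha-1}V(x)^2,\qquad V(x)=\prod_{i<j}(x_j-x_i),\qquad 0<x_1<\dots<x_M<1 .
\end{equation}
Write $x'=(x_2,\dots,x_M)$ and $P=x_2\cdots x_M$. If $M=1$ there is no variable $x'$, and we read $P=x_2=1$.

\begin{lem}\label{lem:density}
The joint density of $(\Delta,x')$ has the form $t^{\alpha-1}w(t,x')$, where $w$ is bounded and $w(t,x')$ increases to $w(0,x')=c_0PV(x')^2$ as $t\downarrow0$. The density $f_\Delta$ of $\Delta$ satisfies
\[
(R-C\sqrt t)\,t^{\alpha-1}\leq f_\Delta(t)\leq R\,t^{\alpha-1},\qquad0<t<1 .
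\]
\end{lem}

\begin{proof}
Substituting $x_1=t/P$ in \eqref{eq:jacobi} gives
\[
w(t,x')=c_0PV(x')^2\prod_{i=2}^M\Big(1-\frac t{Px_i}\Big)^2\,\mathbf 1_{\{t<Px_2\}} .
\]
This proves the first claim, and also
\[
0\leq w(0,x')-w(t,x')\leq CP\min\Big(1,\frac t{Px_2}\Big)\leq C\sqrt{tP/x_2}\leq C\sqrt t .
\]
The bounds on $f_\Delta$ follow with $R'=\int w(0,x')\,dx'$ in place of $R$. They imply $I_s=R'/(\alpha-s)+O(1)$ as $s\uparrow\alpha$, so $R'=R$ by \eqref{eq:R}.
\end{proof}

\section{Proof of Theorem \ref{th:main}}

\subsection{The lower bounds}

For each $s\in\Wal$ there is a positive measure $\nu_s$ on the positive semidefinite $M\times M$ matrices, invariant under unitary conjugation, such that
\begin{equation}\label{eq:riesz}
(\det\W)^{-s}=\int e^{-\tr(\bS\W)}\,d\nu_s(\bS),\qquad\W\geq0 .
\end{equation}
For $s>M-1$ it is a multiple of $(\det\bS)^{s-M}d\bS$. For integer $s$ it is a multiple of the image of Lebesgue measure on $\CC^{M\times s}$ under $\mathbf H\mapsto\mathbf H\mathbf H^H$. See \cite[Chapter VII]{FK}. For $\bS\geq0$ define
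\[
k_{\bS}(\A,\B)=\int_{\mathcal U_M}e^{-\tr(\bU\bS\bU^H\W)}\,d\bU,\qquad m(\bS)=\Ex[k_{\bS}]=\Ex\big[e^{-\tr(\bS\W)}\big],
\]
where $d\bU$ is the Haar probability on the unitary group. By \eqref{eq:riesz}, $\Delta^{-s}=\int k_{\bS}\,d\nu_s(\bS)$. Since $\tr\W\leq M$, the density of $\W$ is at most $Ce^{-\tr\W}(\det\W)^{n-M}$, so \eqref{eq:riesz} with exponent $n$ gives
\begin{equation}\label{eq:m}
m(\bS)\leq C\det(\I_M+\bS)^{-n}.
\end{equation}

\begin{lem}\label{lem:pd}
For any $[\A_1],\dots,[\A_K]$ and any $\bS\geq0$,
\[
\sum_{i\neq j}k_{\bS}(\A_i,\A_j)\geq K^2m(\bS)-\min\big(K^2m(\bS),K\big).
\]
\end{lem}

\begin{proof}
Let $\chi_\beta$ be the Schur polynomial of a partition $\beta$ with at most $M$ parts, evaluated at the eigenvalues of a matrix. Recall that $(\tr\Y)^j=\sum_{|\beta|=j}d_\beta\chi_\beta(\Y)$ with $d_\beta>0$. By Schur's lemma, $\int\chi_\beta(\bU\bS\bU^H\Y)\,d\bU=\chi_\beta(\bS)\chi_\beta(\Y)/\chi_\beta(\I_M)$. Expanding the exponential,
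\[
k_{\bS}(\A,\B)=e^{-\tr\bS}\sum_\beta\frac{d_\beta\,\chi_\beta(\bS)}{|\beta|!\,\chi_\beta(\I_M)}\,\chi_\beta(\A^H\B\B^H\A),
\]
and the coefficients are nonnegative. If $\pi_\beta$ is the polynomial representation of $GL_T(\CC)$ indexed by $\beta$, realized in a tensor power of $\CC^T$, then
\[
\chi_\beta(\A^H\B\B^H\A)=\tr\big(\pi_\beta(\A\A^H)\,\pi_\beta(\B\B^H)\big).
\]
This is an inner product of Hermitian operators, so $k_{\bS}$ is a continuous positive definite kernel. Its integral in either variable is the constant $m(\bS)$. Testing it on the measure $\sum_i\delta_{[\A_i]}-K\mu$ gives $\sum_{i,j}k_{\bS}(\A_i,\A_j)\geq K^2m(\bS)$. The diagonal terms equal $1$ and the others are nonnegative, which proves the claim.
\end{proof}

\begin{lem}\label{lem:integral}
Let $s\in\Wal$, $0<\eta<\min(1,s)$ and $u=s+M-1-\eta$. Then, for all $\varepsilon>0$ and $r\geq1$,
\begin{gather}
\int e^{-\varepsilon\tr\bS}\det(\I_M+\bS)^{-u}\,d\nu_s(\bS)\leq C\varepsilon^{-\eta},\label{eq:int}\\
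\nu_s\{\bS:\det(\I_M+\bS)\leq r\}\leq Cr^{s+M-1}.\label{eq:cross}
\end{gather}
\end{lem}

\begin{proof}
Note that $u>M-1$. Using \eqref{eq:riesz} twice, the integral equals
\[
\int e^{-\tr\Y}\det(\Y+\varepsilon\I_M)^{-s}d\nu_u(\Y)
=C\int_{0<y_1<\dots<y_M}V(y)^2\prod_{i=1}^M\frac{e^{-y_i}y_i^{s-1-\eta}}{(y_i+\varepsilon)^s}\,dy .
\]
As $V(y)^2\leq\prod_{i\geq2}y_i^{2i-2}$, this is at most
\[
C\int_0^\infty\frac{y^{s-1-\eta}}{(y+\varepsilon)^s}\,dy\ \prod_{i=2}^M\int_0^\infty e^{-y}y^{2i-3-\eta}\,dy=C\varepsilon^{-\eta}.
\]
On the set in \eqref{eq:cross} we have $\tr\bS\leq r$, so the integrand of \eqref{eq:int} with $\varepsilon=1/r$ is at least $e^{-1}r^{-u}$ there. This gives \eqref{eq:cross}.
\end{proof}

\paragraph{Case (a).} Integrate Lemma \ref{lem:pd} against $\nu_s$. Since $\int m\,d\nu_s=I_s$, we get from \eqref{eq:m}
\[
I_sK^2-\En_s(K)\leq CK\int\min\big(1,K\det(\I_M+\bS)^{-n}\big)\,d\nu_s(\bS).
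\]
Split the integral according to the least $j\geq0$ with $\det(\I_M+\bS)\leq2^jK^{1/n}$. By \eqref{eq:cross}, the right side is at most
\[
CK\sum_{j\geq0}2^{-jn}\big(2^jK^{1/n}\big)^{s+M-1}\leq CK^\gamma .
\]
The series converges because $s<\alpha$ means $s+M-1<n$.

\paragraph{Case (b).} The integer $\alpha$ lies in $\Wal$. Put $\varepsilon=K^{-1/n}$ and integrate Lemma \ref{lem:pd} against $e^{-\varepsilon\tr\bS}d\nu_\alpha\leq d\nu_\alpha$:
\[
\En_\alpha(K)\geq K^2\,\Ex\big[\det(\W+\varepsilon\I_M)^{-\alpha}\big]-\int e^{-\varepsilon\tr\bS}\min\big(K^2m(\bS),K\big)\,d\nu_\alpha(\bS).
\]
By \eqref{eq:m},
\[
\min(K^2m,K)\leq K(Km)^{1-1/(2n)}\leq CK^2\varepsilon^{1/2}\det(\I_M+\bS)^{-(n-1/2)},
\]
so the last integral is $O(K^2)$ by \eqref{eq:int} with $s=\alpha$ and $\eta=1/2$. Each $x_i$ is at least $\Delta$, hence $\det(\W+\varepsilon\I_M)\leq\Delta(1+\varepsilon/\Delta)^M$. Bernoulli's inequality and Lemma \ref{lem:density} yield
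\[
\Ex\big[\det(\W+\varepsilon\I_M)^{-\alpha}\big]\geq\int_\varepsilon^1t^{-\alpha}\Big(1-\frac{M\alpha\varepsilon}t\Big)f_\Delta(t)\,dt\geq R\log\frac1\varepsilon-C=\frac Rn\log K-C .
\]

\paragraph{Case (c).} Here $s>1$, but $s$ need not lie in $\Wal$. We use the single matrix $\bS=r\,e_1e_1^H$, with $r\geq1$. The entry $e_1^H\W e_1$ is the squared norm of the projection of a unit vector onto a uniform $n$--dimensional subspace, so it has law ${\rm Beta}(n,M)$. Hence $m(\bS)\geq e^{-1}\Pr(e_1^H\W e_1\leq1/r)\geq cr^{-n}$. For large $K$ we can thus take $r\asymp K^{1/n}$ with $m(\bS)\geq2/K$, and Lemma \ref{lem:pd} gives $\sum_{i\neq j}k_{\bS}(\A_i,\A_j)\geq K$.

On the other hand, $k_{\bS}$ is the average of $\exp(-r\sum_ix_iy_i)$ over the simplex $y_i\geq0$, $\sum_i y_i=1$. There $\sum_ix_iy_i\geq\frac12x_1+\frac12\sum_{i\geq2}x_iy_i$. Integrating in $y_2,\dots,y_M$,
\[
k_{\bS}\leq Ce^{-rx_1/2}\prod_{i=2}^M\frac1{rx_i}\leq Cr^{-(s+M-1)}\Delta^{-s},
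\]
where we used $e^{-rx_1/2}\leq C(rx_1)^{-s}$ and $x_i^{-1}\leq x_i^{-s}$. Therefore $\En_s(K)\geq cKr^{s+M-1}\geq cK^\gamma$.

\subsection{The upper bounds}

We use the codes $\Code_\lambda$ of Theorem \ref{th:process}, with $\lambda$ large and $L=c_*\lambda^{1/n}$. Put $h=g-1$ and $Q=D/\Delta$, so that the pair correlation is $g(L\Delta Q)$. The facts we need about $Q$ are in Lemma \ref{lem:Q} in the appendix. In particular $Q\geq1$, so Theorem \ref{th:process}(ii) gives
\begin{equation}\label{eq:dom}
|h(tQ)|\leq C(1+t)^{-\alpha-1},\qquad t>0 .
\end{equation}
With Lemma \ref{lem:density}, this implies
\begin{equation}\label{eq:h}
\Ex|h(L\Delta Q)|\leq CL^{-\alpha}.
\end{equation}
For a measurable $\Omega\subset\Gras$, the number of points of $\Code_\lambda$ in $\Omega$ has mean $\lambda\mu(\Omega)$, and since $\alpha\leq n$,
\begin{equation}\label{eq:var}
\operatorname{Var}|\Code_\lambda\cap\Omega|=\lambda\mu(\Omega)+\lambda^2\iint_{\Omega\times\Omega}h(L\Delta Q)\,d\mu\,d\mu\leq C\lambda^{2-\alpha/n}.
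\end{equation}
Finally, averaging over the $K$--element subsets of a code of size $k$ shows that
\begin{equation}\label{eq:mono}
\frac{\En_s(K)}{K(K-1)}\leq\frac{\En_s(k)}{k(k-1)},\qquad2\leq K\leq k .
\end{equation}

\paragraph{Case (a).} By Lemma \ref{lem:density} and the substitution $t=L\Delta$, in the notation of the appendix,
\[
L^{\alpha-s}\,\Ex\big[\Delta^{-s}h(L\Delta Q)\big]=\iiint t^{\alpha-s-1}\,w(t/L,x')\,h\big(tQ(\bU,x)\big)\,dt\,d\bU\,dx',
\]
where $x_1=t/(LP)$. Let $L\to\infty$. By \eqref{eq:dom}, Lemma \ref{lem:Q}(iii) and dominated convergence, the right side tends to
\[
\iint w(0,x')\int_0^\infty t^{\alpha-s-1}h(tQ_0)\,dt\,d\bU\,dx'=\Phi(s-\alpha)\iint w(0,x')\,Q_0^{\,s-\alpha}\,d\bU\,dx' .
\]
This is strictly negative by Theorem \ref{th:process}(iii), because $-\alpha<s-\alpha<0$ and $Q_0$ is finite. Take $\lambda=K$. Using $\Ex[\Delta^{-s}-I_s]=0$ and \eqref{eq:h}, we obtain for large $K$
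\begin{equation}\label{eq:gain}
\Ex\sum_{[\A]\neq[\B]\in\Code_K}\big(\Delta^{-s}-I_s\big)=K^2\,\Ex\big[(\Delta^{-s}-I_s)h(L\Delta Q)\big]\leq-cK^2L^{s-\alpha}\leq-cK^\gamma .
\end{equation}

It remains to pass to exactly $K$ points. Let $e(k)=\En_s(k)-I_sk(k-1)$, with $e(0)=e(1)=0$. Adding a uniform point to a code of size $k$ adds $2kI_s$ to its energy on average. So $e$ is nonincreasing, and $e\leq0$. Together with \eqref{eq:mono}, this gives
\[
e(k)\geq e(K)\Big(1+\frac{k(k-1)}{K(K-1)}\Big)\qquad\text{for all }k\geq0 .
\]
Apply this to $k=|\Code_K|$, for which $\Ex[k(k-1)]\leq K^2\sup g$. Since $\Ex[e(|\Code_K|)]$ is at most the left side of \eqref{eq:gain}, we get $Ce(K)\leq-cK^\gamma$. Hence $\En_s(K)\leq I_sK^2-cK^\gamma$.

\paragraph{Case (b).} By Theorem \ref{th:process}(ii) we have both $g(L\Delta Q)\leq1+C/(L\Delta)$ and $g(L\Delta Q)\leq C(L\Delta Q)^{1/4}$. Use the first bound when $\Delta\geq1/L$ and the second otherwise. Lemmas \ref{lem:density} and \ref{lem:Q}(ii) give
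\[
\Ex\big[\Delta^{-\alpha}g(L\Delta Q)\big]\leq R\int_{1/L}^1\Big(1+\frac C{Lt}\Big)\frac{dt}t+C\int_0^{1/L}(Lt)^{1/4}\frac{dt}t\leq R\log L+C .
\]
Take $\lambda=K(1+1/\log K)$. By \eqref{eq:var} and Chebyshev's inequality,
\[
\Pr(|\Code_\lambda|<K)\leq CK^{-\alpha/n}\log^2K\leq\frac1{\log K}
\]
for large $K$. A code with at least $K$ points has energy at least $\En_\alpha(K)$, so
\[
\Big(1-\frac1{\log K}\Big)\En_\alpha(K)\leq\lambda^2(R\log L+C)=\frac RnK^2\log K+O(K^2).
\]
This is the required upper bound.

\paragraph{Case (c).} Let $\Omega$ be the set of subspaces with $\det(\I_M+\X^H\X)\leq2$, and take $\lambda=2K/\mu(\Omega)$. By \eqref{eq:var}, $|\Code_\lambda\cap\Omega|\geq K$ with probability at least $1/2$ for large $K$. On $\Omega\times\Omega$ we have $Q\leq4$ by Lemma \ref{lem:Q}(i), and hence $g(L\Delta Q)\leq C\min(1,(L\Delta)^s)$. Computing the expected energy of $\Code_\lambda\cap\Omega$,
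\[
\frac12\En_s(K)\leq C\lambda^2\int_0^1t^{\alpha-1-s}\min\big(1,(Lt)^s\big)\,dt\leq C\lambda^2L^{s-\alpha}\leq CK^\gamma .
\]

\subsection{Exponents outside the Wallach set}\label{sec:nonwallach}

We prove (d). Now $0<s<\min(\alpha,M-1)$ and $s$ is not an integer. The limit exists by \eqref{eq:mono}, and it is at least $1$ because $\Delta\leq1$. By sampling independent points, it suffices to find a probability measure $\sigma$ with $\iint\Delta^{-s}d\sigma\,d\sigma<I_s$.

For $a>-1$, let $p_l^{(a)}$ be the monic orthogonal polynomials for the weight $y^a$ on $[0,1]$. By Rodrigues' formula, $y^ap^{(a)}_l$ is a positive multiple of $(-d/dy)^l[y^{a+l}(1-y)^l]$. Integration by parts shows that, for real $q\geq0$,
\begin{equation}\label{eq:sign}
\int_0^1y^{a+q}p_l^{(a)}(y)\,dy\quad\text{is a positive multiple of}\quad q(q-1)\cdots(q-l+1).
\end{equation}
From now on $a=\alpha-1$. We use the Berezin--Karpelevi\v{c} formula, see \cite{JC,Camporesi}: for distinct integers $l_1,\dots,l_M\geq0$, the polynomial $\det(p^{(a)}_{l_j}(x_i))/V(x)$ is a multiple of a zonal spherical function of $\Gras$. Such a function, normalized to equal $1$ at $x=0$, is a positive definite kernel of finite rank.

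The determinant of the values of $p^{(a)}_0,\dots,p^{(a)}_M$ at $x_1,\dots,x_M,y$ equals $V(x)\prod_i(y-x_i)$. Expanding it along the row of $y$,
\[
\prod_{i=1}^M(y-x_i)=\sum_{l=0}^Mc_l\,p^{(a)}_l(y)\,\phi_l(x),
\]
where the $\phi_l$ are normalized zonal spherical functions. At $x=0$ this is the orthogonal expansion of $y^M$, so $c_l>0$ by \eqref{eq:sign}. Take the integer $q=M-2-\lfloor s\rfloor\geq0$ and put
\[
\psi(x)=\int_0^1y^{a+q}\prod_{i=1}^M(y-x_i)\,dy .
\]
By \eqref{eq:sign}, $\psi$ is a nonnegative combination of the $\phi_l$. Hence $\psi=\sum_jf_j(\A)f_j(\B)$ for finitely many real continuous functions $f_j$ on $\Gras$.

Heine's formula \cite[\S2.2]{Szego} says that the mean of $\prod_i(y-x_i)$ under the density proportional to $V(x)^2\prod_ix_i^{a'}$ is $p_M^{(a')}(y)$. Taking $a'=a$ and $a'=a-s>-1$,
\[
\Ex[\psi]=\int_0^1y^{a+q}p_M^{(a)}(y)\,dy=0,\qquad
\Ex[\Delta^{-s}\psi]=I_s\int_0^1y^{(a-s)+(q+s)}p_M^{(a-s)}(y)\,dy<0 .
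\]
The last sign follows from \eqref{eq:sign}, because $M-2<q+s<M-1$. The first identity reads $\sum_j(\int f_j\,d\mu)^2=0$, so every $f_j$ has mean zero. The second shows that some $f=f_j$ satisfies $\Ex[\Delta^{-s}f(\A)f(\B)]<0$. For small $\varepsilon>0$, $d\sigma=(1+\varepsilon f)\,d\mu$ is a probability measure. The integral of $\Delta^{-s}$ against $\mu$ in one variable is constant, so
\[
\iint\Delta^{-s}d\sigma\,d\sigma=I_s+\varepsilon^2\,\Ex[\Delta^{-s}f(\A)f(\B)]<I_s .
\]
This completes the proof of Theorem \ref{th:main}. \qed

\section{Proof of Corollary \ref{cor:measures}}

Sampling $K$ independent points from $\sigma$ gives $\iint\Delta^{-s}d\sigma\,d\sigma\geq\En_s(K)/(K(K-1))$. By Theorem \ref{th:main}, the right side tends to infinity if $s\geq\alpha$, and to $I_s$ if $s<\alpha$ and $s\in\Wal$. For the remaining exponents, Section \ref{sec:nonwallach} provides a measure for which the inequality fails. \qed

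\appendix

\section{The chordal product in the affine chart}

If $[\A]$ is the span of $\binom{\I_M}{\X}$, write $J(\A)=\det(\I_M+\X^H\X)$. Let $\A_0$ have columns $e_1,\dots,e_M$, and let $\B_x$ have columns $\sqrt{1-x_i}\,e_i+\sqrt{x_i}\,e_{M+i}$. Pairs of subspaces with given principal angles form a single orbit of $\mathcal U_T$. Hence, if $x$ has density \eqref{eq:jacobi} and $\bU$ is an independent Haar element of $\mathcal U_T$, the pair $([\bU\A_0],[\bU\B_x])$ has law $\mu\times\mu$. We write $Q(\bU,x)$ for the value of $Q=D/\Delta$ at this pair.

\begin{lem}\label{lem:Q}
\begin{enumerate}
\item[(i)] If both subspaces lie in the chart and $\Delta>0$, then $1\leq Q\leq J(\A)J(\B)$.
\item[(ii)] $\int Q(\bU,x)^{1/4}d\bU\leq C$, uniformly in $x\in(0,1)^M$.
\item[(iii)] For each $x'\in(0,1)^{M-1}$ and almost every $\bU$, $Q(\bU,x)$ has a limit $Q_0(\bU,x')\in[1,\infty)$ as $x_1\downarrow0$.
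\end{enumerate}
\end{lem}

\begin{proof}
Orthonormal bases of $[\A]$ and of $[\B]^\perp$ are
\[
\A=\binom{\I_M}{\X}(\I_M+\X^H\X)^{-1/2},\qquad\B_\perp=\binom{-\Y^H}{\I_n}(\I_n+\Y\Y^H)^{-1/2}.
\]
Since $\W=\A^H\B_\perp\B_\perp^H\A$, we get
\[
\Delta=\frac{\det\big((\X-\Y)^H(\I_n+\Y\Y^H)^{-1}(\X-\Y)\big)}{J(\A)} .
\]
If the columns of $\bF$ are an orthonormal basis of the span of $\X-\Y$, it follows that
\begin{equation}\label{eq:Q}
Q=\frac{J(\A)}{\det\big(\bF^H(\I_n+\Y\Y^H)^{-1}\bF\big)} .
\end{equation}
By eigenvalue interlacing, the denominator lies between $1/J(\B)$ and $1$. This proves (i).

For fixed $x$, each of $[\bU\A_0]$ and $[\bU\B_x]$ has law $\mu$. By (i) and the Cauchy--Schwarz inequality, the integral in (ii) is at most $\int J^{1/2}d\mu$. Now $1/J(\A)$ is the product of the squared cosines of the principal angles between $[\A]$ and $[\A_0]$. So $\int J^{1/2}d\mu=\Ex\prod_i(1-x_i)^{-1/2}$, which is finite because the density \eqref{eq:jacobi} is bounded.

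For (iii), note that the span of $\binom{\mathbf 0}{\X-\Y}$ is the intersection of $[\A]+[\B]$ with $\{0\}\times\CC^n$. The sum $[\bU\A_0]+[\bU\B_x]$ is the span of the first $2M$ columns of $\bU$ for every $x\in(0,1)^M$. Thus $\X$ and $\bF$ in \eqref{eq:Q} can be taken independent of $x$. For almost every $\bU$, both $[\bU\A_0]$ and $[\bU\B_{(0,x')}]$ lie in the chart. Then $\Y$ converges as $x_1\downarrow0$, and so does \eqref{eq:Q}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{source} J. \'Alvarez-Vizoso, C. Beltr\'an, D. Cuevas, I. Santamar\'ia, V. Tu\v{c}ek and G. Peters. Statistical characterization of the chordal product determinant of Grassmannian codes. {\em Inf. Inference} 12(3), 2023. Numbering as in arXiv:2210.02125.

\bibitem{ADGMS} A. Anderson, M. Dostert, P. J. Grabner, R. W. Matzke and T. A. Stepaniuk. Riesz and Green energy on projective spaces. arXiv:2204.04015.

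\bibitem{BE} C. Beltr\'an and U. Etayo. The projective ensemble and distribution of points in odd-dimensional spheres. {\em Constr. Approx.} 48, 2018.

\bibitem{BGHM} C. Beltr\'an, C. Giannitsi, D. P. Hardin and R. W. Matzke. Asymptotics for Riesz and logarithmic energy on compact submanifolds. arXiv:2612.00172.

\bibitem{BHS} S. V. Borodachov, D. P. Hardin and E. B. Saff. {\em Discrete Energy on Rectifiable Sets}. Springer, 2019.

\bibitem{BV} M. Brehler and M. K. Varanasi. Asymptotic error probability analysis of quadratic receivers in Rayleigh-fading channels with applications to a unified analysis of coherent and noncoherent space-time receivers. {\em IEEE Trans. Inform. Theory} 47, 2001.

\bibitem{BR} C. J. Bushnell and I. Reiner. $L$-functions of arithmetic orders and asymptotic distribution of ideals. {\em J. Reine Angew. Math.} 327:156--183, 1981.

\bibitem{Camporesi} R. Camporesi. The spherical Paley--Wiener theorem on the complex Grassmann manifolds $SU(p+q)/S(U_p\times U_q)$. {\em Proc. Amer. Math. Soc.} 134, 2006.

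\bibitem{Elia} P. Elia, K. R. Kumar, S. A. Pawar, P. V. Kumar and H.-F. Lu. Explicit space-time codes achieving the diversity-multiplexing gain tradeoff. {\em IEEE Trans. Inform. Theory} 52, 2006.

\bibitem{EL} U. Etayo and P. R. L\'opez-G\'omez. Minimal Riesz and logarithmic energies on the Grassmannian $\operatorname{Gr}_{2,4}$. arXiv:2501.00424.

\bibitem{FK} J. Faraut and A. Kor\'anyi. {\em Analysis on Symmetric Cones}. Oxford University Press, 1994.

\bibitem{Forrester} P. J. Forrester. {\em Log-Gases and Random Matrices}. Princeton University Press, 2010.

\bibitem{HM} B. M. Hochwald and T. L. Marzetta. Unitary space-time modulation for multiple-antenna communications in Rayleigh flat fading. {\em IEEE Trans. Inform. Theory} 46, 2000.

\bibitem{JC} A. T. James and A. G. Constantine. Generalized Jacobi polynomials as spherical functions of the Grassmann manifold. {\em Proc. London Math. Soc.} (3) 29, 1974.

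\bibitem{Kleinert} E. Kleinert. Units of classical orders: a survey. {\em Enseign. Math.} 40:205--248, 1994.

\bibitem{LV} L. Luzzi and R. Vehkalahti. A new design criterion for spherically-shaped division algebra-based space-time codes. arXiv:1309.3901.

\bibitem{Reiner} I. Reiner. {\em Maximal Orders}. Academic Press, 1975.

\bibitem{Siegel} C. L. Siegel. A mean value theorem in geometry of numbers. {\em Ann. of Math.} 46, 1945.

\bibitem{Szego} G. Szeg\H{o}. {\em Orthogonal Polynomials}. American Mathematical Society, 4th edition, 1975.

\bibitem{VLL} R. Vehkalahti, H.-F. Lu and L. Luzzi. Inverse determinant sums and connections between fading channel information theory and algebra. arXiv:1111.6289.

\bibitem{Zhang} G. Zhang. Radon, cosine and sine transforms on Grassmannian manifolds. arXiv:0810.5257.

\end{thebibliography}

\end{document}
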